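\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}

\title{Exact confidence nets for linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A confidence net divides the parameter space into data-dependent cells whose coverage probabilities are known exactly. Francis, Stehl\'ik and Wynn found the generating function of these probabilities for one location parameter, when the errors have the symmetry of a finite reflection group, and asked for a theory in higher dimensions. Here, nets are constructed for every finite reflection group and every linear model. The cells are connected and never empty, and the generating function is a product of quotients of Poincar\'e polynomials. For irreducible groups the number of cells is the largest possible, up to a factor depending only on the number of parameters. We also show that a net with one chamber in each cell usually does not exist, and that for the group of sign changes it exists exactly when the design matroid is regular.
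\end{abstract}

\maketitle

\section{Introduction}

The order statistics of a sample cut the line into intervals that cover the median with binomial probabilities~\cite{wilks}. For a symmetric distribution the pairwise means give a finer division, with probabilities taken from the Wilcoxon distribution. Francis, Stehl\'ik and Wynn~\cite{FSW} call such a division a \emph{confidence net}, and explain the second example by the geometry of reflection groups. Suppose that the error vector is equally likely to lie in each chamber of a finite irreducible reflection group other than $F_4$. Their main result \cite[Theorem~4.2]{FSW} gives the generating function of the net for a single location parameter as the Poincar\'e polynomial of the group divided by that of the symmetric group. They name the restriction to one parameter as the most obvious limitation of their work, and its removal as the long term aim.

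Exact inference for several regression coefficients has a long history. Theil~\cite{theil} gave conservative simultaneous regions, and Brown and Mood~\cite{BM} and Daniels~\cite{daniels} gave regions based on signs of residuals. Terpstra~\cite{terpstra} used the independence of nested Mann--Whitney statistics in the problem of several samples. More recent exact methods include sign-perturbed sums~\cite{CCW} and cyclic permutation tests~\cite{LB}. These methods provide a test, or a region of a chosen level. To our knowledge, none of them determines how finely the whole parameter space of a general linear model can be divided.

The difficulty is geometric. With one parameter the residual vector moves along a line, and the chambers on the line can be numbered in order. With $k$ parameters it moves in a $k$-dimensional slice, and the pattern in which the chambers divide the slice changes with the data. If a slice meets at most $N$ chambers then no net has more than $N$ cells, but it is not clear that any net comes near this bound.

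The main result of the paper (Theorem~\ref{thm:main}) is that every finite reflection group and every linear model have a net with connected cells and generating function
\[
G(q_1,\dots,q_k)=\prod_{i=1}^k\prod_{j=1}^n\frac{1-q_i^{d_j(H_i)}}{1-q_i^{d_j(H_i')}},
\]
where the $d_j$ are the basic invariant degrees of reflection subgroups $H_i'\subset H_i$, and that for irreducible groups the net can be chosen to have at least $c_kN$ cells. The constant $c_k>0$ does not depend on the group, the sample size or the design, however degenerate the design may be. The formula of~\cite{FSW} is the case in which $k=1$, $H_1$ is the whole group and $H_1'$ is the symmetric group.

One cannot in general have a single chamber in each cell. Theorem~\ref{thm:complete} shows that this is impossible for almost every design once $k\ge2$ and the rank is at least $2k+3$. For the group of sign changes it identifies all the designs for which it is possible.

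Several ideas in the proofs come from elsewhere. Counting by minimal coset representatives is the method of~\cite{FSW}, and Lemma~\ref{lem:indep} is a group-theoretic form of the independence used by Terpstra. The existence of a point at prescribed levels in $k$ well-separated families of hyperplanes is, in dual form, the $\alpha$-ham-sandwich theorem \cite{BHJ,SZ,BHHSW}; we give a direct argument which also describes the cells. Lemma~\ref{lem:clusters} is related to the same-type lemma of B\'ar\'any and Valtr~\cite{BV} (see also~\cite{BuV}), which assumes general position. We use radial isotropic position~\cite{tyler,forster}, as was done for sign matrices in~\cite{HHPTZ}, together with passage to heavily populated subspaces, as in~\cite{DKT}.

Sections~\ref{sec:nets} and~\ref{sec:layers} give the definitions and two examples. The main result is stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:cells} and~\ref{sec:proof}. The remaining sections treat the groups $F_4$ and $E_8$, nets with one chamber in each cell, and the size of the resulting confidence regions.

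\section{Confidence nets}\label{sec:nets}

Let $W$ be a finite reflection group acting on $V=\R^n$. Its root system $\Phi$ has one pair $\pm\alpha$ for each reflecting hyperplane, or \emph{mirror}, and $\Phi^+$ denotes a set of positive roots. Chambers are open. We consider the model
\[
Y=X\theta+Z,\qquad\theta\in\R^k,\quad k\ge1,
\]
where $X$ is a known $n\times k$ matrix with column space $L$. As in~\cite{FSW}, the only distributional assumption is
\begin{equation}\label{eq:equal}
\prob\{Z\in C\}=1/|W|\qquad\text{for every chamber }C.
\end{equation}
Put $x_\alpha=X^T\alpha$. A direction of $\theta$ orthogonal to all the $x_\alpha$, such as the intercept when $W=S_n$, has no effect on the chamber of the residual. We factor out such directions, and assume throughout that the $x_\alpha$ span $\R^k$.

\begin{defn}
A \emph{confidence net} is a map $u$ from the chambers onto a set of labels such that, for every label $r$ and every $y\in V$, the \emph{cell}
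\[
U_r(y)=\{\theta:\ y-X\theta\in\overline C\text{ for some chamber $C$ with }u(C)=r\}
\]
is non-empty.
\end{defn}

The cells fill $\R^k$. By~\eqref{eq:equal}, almost surely just one of them covers the true parameter, and
\[
\prob\{U_r(Y)\ni\theta\}=|u^{-1}(r)|/|W|.
\]
Non-emptiness is essential. Without it each chamber could have its own label, and positive confidence would be declared for empty sets.

Nothing is lost by working with whole chambers. A measurable confidence set satisfying $U(y+Xb)=U(y)+b$ has the form $\{\theta:y-X\theta\in D\}$. If its coverage is the same for all densities obeying~\eqref{eq:equal}, then $D$ is a union of chambers up to a null set, since otherwise we could change the coverage by moving mass within a chamber.

Call $y+L$ the \emph{slice} through $y$, and call it \emph{generic} if $y$ is on the boundary of none of the polyhedral cones $\overline C+L$. The interior of $\overline C+L$ is $C+L$, so a generic slice meets $\overline C$ only if it meets $C$. For a generic slice, therefore, every cell is a union of $k$-dimensional polyhedra. Let $N=N(W,X)$ be the largest number of chambers met by a slice. It follows that \emph{no net has more than $N$ cells}.

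A net is \emph{complete} if each generic slice meets exactly one chamber with each label. This is the situation in the construction of \cite[Section~2]{FSW}.

\begin{lem}\label{lem:upper}
The number $N$ is at most the number of subsets of $\Phi^+$ whose vectors $x_\alpha$ are linearly independent. In particular $N\le(1+|\Phi^+|)^k$ and $N\le2^k\nu$, where $\nu$ is the number of such subsets of size $k$.
\end{lem}

\begin{proof}
If $y+L$ lies in a mirror it meets no chamber. Otherwise the chambers it meets correspond to the regions into which the hyperplanes $\langle x_\alpha,\theta\rangle=\langle\alpha,y\rangle$, $x_\alpha\neq0$, cut $\R^k$. Adding a new hyperplane to an arrangement adds as many regions as the earlier hyperplanes cut out on it. By induction on the dimension, this is at most the number of independent sets of normals containing the new normal. This proves the first claim. The last holds because each independent set lies in a basis.
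\end{proof}

\section{Reflection groups and layers}\label{sec:layers}

We use the following facts from \cite[Sections 1.6--1.12 and 3.15]{Hum}. A finite reflection group $H$ acts simply transitively on its chambers. The stabiliser $H_v$ of a vector is generated by the reflections it contains, and is a standard parabolic subgroup when $v$ is in the closed fundamental chamber. The length $\ell(h)$ is the number of mirrors separating the fundamental chamber from its image under $h$. Each $h$ is uniquely $gw$ with $g\in H_v$ and $w$ of minimal length in $H_vw$, when $H_v$ is standard parabolic, and then $\ell(h)=\ell(g)+\ell(w)$ and $w^{-1}$ keeps the positive roots of $H_v$ positive. Finally, the Chevalley factorization is
\[
\sum_{h\in H}q^{\ell(h)}=\prod_{j=1}^n\frac{1-q^{d_j(H)}}{1-q}.
\]
Degrees always refer to the action on $V$, so some may equal $1$.

A \emph{layer} is a pair $(H,v)$, where $H$ is a reflection subgroup of $W$ and $v\in V$. Writing $\Phi(H)$ for the roots whose reflections lie in $H$, we attach to it a set of roots, a statistic on the chambers of $W$, and a generating function:
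\begin{gather*}
A=\{\alpha\in\Phi(H):\langle\alpha,v\rangle>0\},\qquad
R(C)=\#\{\alpha\in A:\alpha\text{ is negative on }C\},\\
G(q)=\prod_{j=1}^n\frac{1-q^{d_j(H)}}{1-q^{d_j(H_v)}}.
\end{gather*}

\begin{lem}\label{lem:layer}
The function $G$ is a polynomial of degree $|A|$ in which $1,q,\dots,q^{|A|}$ all have positive coefficients. For every chamber $C$,
\[
\frac1{|H|}\sum_{h\in H}q^{R(hC)}=\frac{G(q)}{G(1)}.
\]
\end{lem}

\begin{proof}
The value $R(C)$ depends only on the chamber of $H$ containing $C$. Choose a fundamental chamber $D$ of $H$ with $v\in\overline D$, so that $A$ consists of the positive roots of $H$ outside $\Phi(H_v)$. Write $h=gw$ as above. Since $g$ permutes $A$, we have $R(hD)=R(wD)$. Exactly $\ell(w)$ positive roots of $H$ are negative on $wD$, and none is a root of $H_v$. Hence $R(hD)=\ell(w)$. Additivity of length and the Chevalley factorization give $\sum_wq^{\ell(w)}=G(q)$. All values from $0$ to $|A|$ occur, because a line in general position with direction $v$ crosses the mirrors of $A$ one at a time and all in the same sense.
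\end{proof}

For a sequence of layers $(H_i,v_i)$ we write $A_i$, $R_i$ and $G_i$.

\begin{lem}\label{lem:indep}
Suppose that $H_jA_i=A_i$ for $1\le i<j\le k$. If $\mathcal C$ is a non-empty set of chambers invariant under every $H_i$, then
\[
\frac1{|\mathcal C|}\sum_{C\in\mathcal C}\prod_{i=1}^kq_i^{R_i(C)}=\prod_{i=1}^k\frac{G_i(q_i)}{G_i(1)}.
\]
\end{lem}

\begin{proof}
Replace $C$ by $hC$ and average over $h\in H_k$. The statistics $R_1,\dots,R_{k-1}$ are unchanged, so Lemma~\ref{lem:layer} extracts the factor $G_k(q_k)/G_k(1)$. Now use induction.
\end{proof}

Before the general statement we look at two models. Here and below $e_a$ is the $a$th coordinate vector and $x_a$ is the $a$th row of $X$.

\subsection{Polynomial regression: type $B_n$}\label{sec:poly}
Let $x_a=(1,t_a,\dots,t_a^{k-1})$, where $t_1<\dots<t_n$ and $n=km$. Divide the indices into $k$ consecutive blocks of size $m$. Let $H_i$ be the group of signed permutations of block $i$, and $v_i$ the indicator of that block. Then $A_i$ consists of the roots $e_a$ and $e_a+e_p$ within the block, $R_i$ is a signed rank statistic, and the joint generating function is
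\[
\prod_{i=1}^k(1+q_i)(1+q_i^2)\cdots(1+q_i^m).
\]

\subsection{Three samples: type $A_{n-1}$}\label{sec:three}
Take samples of sizes $a\ge b\ge c\geq1$, and let $\theta$ record the shifts of the second and third relative to the first. Let $H_1=S_{a+b+c}$, with $v_1$ the indicator of the third sample. Let $H_2=S_{a+b}$ permute the first two samples, with $v_2$ the indicator of the second. Then $H_2A_1=A_1$, and the joint generating function is the product of Gaussian binomial coefficients
\[
\binom{a+b+c}{c}_{q_1}\binom{a+b}{b}_{q_2}.
\]

\section{The main result}\label{sec:main}

Lemma~\ref{lem:indep} does not involve the design. To obtain a net we need a condition that makes every label occur on every slice.

\begin{defn}
A \emph{frame} is a sequence of $k$ layers, with non-empty sets $A_i$, such that
\begin{itemize}
\item[(F1)] $H_jA_i=A_i$ whenever $i<j$;
\item[(F2)] $\det(x_{\alpha_1},\dots,x_{\alpha_k})$ is non-zero and has the same sign for all choices of $\alpha_i\in A_i$.
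\end{itemize}
\end{defn}

\begin{thm}\label{thm:main}
Let $W$ be any finite reflection group and $X$ any design with $k$ parameters.
\begin{enumerate}
\item For every frame, $u=(R_1,\dots,R_k)$ is a confidence net. Its labels are all the integer vectors $r$ with $0\le r_i\le|A_i|$. The coverage probability of $U_r$ is the coefficient of $q_1^{r_1}\cdots q_k^{r_k}$ in $G(q_1,\dots,q_k)/G(1,\dots,1)$, where
\begin{equation}\label{eq:main}
G(q_1,\dots,q_k)=\prod_{i=1}^k\prod_{j=1}^n\frac{1-q_i^{d_j(H_i)}}{1-q_i^{d_j(H_i')}},\qquad H_i'=(H_i)_{v_i}.
\end{equation}
Each $U_r(y)$ is path-connected, and is bounded if and only if $0<r_i<|A_i|$ for all $i$.
\item A frame always exists. For $k=1$ the layer $(W,X)$ is a frame, and its net is complete.
\item If $W$ is irreducible, or is the group $\{\pm1\}^n$ of sign changes, there is a frame whose net has at least $c_kN(W,X)$ cells, where
\[
c_k=(3k+3)^{-(2k+2)(2k+5)}.
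\]
No net has more than $N(W,X)$ cells.
\end{enumerate}
\end{thm}

The proof also determines the largest number of cells in a net, up to factors depending only on $k$. Let $\lin(X)$ be the number of $k$-sets of indices whose rows are linearly independent, and $\aff(X)$ the number of $(k+1)$-sets whose rows are affinely independent. The largest number of cells has order
\[
n^{k-1}\aff(X)\quad\text{for }S_n,\qquad n^k\lin(X)\quad\text{for $B_n$ and $D_n$}.
\]
For rows in general position both have order $n^{2k}$.

We have not optimised $c_k$, and particular designs do much better. The layers of Section~\ref{sec:poly} satisfy (F2), since each determinant is a sum of positive Vandermonde determinants. The net has $(1+m(m+1)/2)^k$ cells, which for a straight line is at least $(\frac1{32}-o(1))N$ by Lemma~\ref{lem:upper}. In Section~\ref{sec:three}, $x_\alpha$ is $(0,1)$ or $(-1,1)$ on $A_1$ and is $(1,0)$ on $A_2$, so (F2) again holds. The net has $(1+ab)(1+ac+bc)$ cells, while
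\[
N\le1+ab+ac+bc+abc(a+b+c).
\]
It therefore has at least $\frac23N$ cells.

\section{Slices, chambers and cells}\label{sec:cells}

Fix a frame. We first find the labels that occur around a point.

\begin{lem}\label{lem:local}
The labels of the chambers whose closures contain $z\in V$ are exactly the integer vectors $r$ with
\[
\#\{\alpha\in A_i:\langle\alpha,z\rangle<0\}\le r_i\le\#\{\alpha\in A_i:\langle\alpha,z\rangle\le0\},\qquad i=1,\dots,k.
\]
\end{lem}

\begin{proof}
Let $\mathcal C$ be this set of chambers. The layers $((H_i)_z,v_i)$ have root sets $A_i\cap z^\perp$. They satisfy (F1), and their groups preserve $\mathcal C$. By Lemmas~\ref{lem:layer} and~\ref{lem:indep}, their statistics jointly take every value in $\prod_i\{0,\dots,|A_i\cap z^\perp|\}$ on $\mathcal C$. Every other root in $A_i$ has the same sign on each $C\in\mathcal C$ as it has at $z$.
\end{proof}

Put $m_i=|A_i|$. The points $1,\dots,m_i$ divide the line into closed intervals
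\[
I_{i,0}=(-\infty,1],\quad I_{i,1}=[1,2],\quad\dots,\quad I_{i,m_i}=[m_i,\infty).
\]
The boxes $I_r=\prod_iI_{i,r_i}$ form a fixed grid, and we now show that the net is always a continuous image of it.

\begin{prop}\label{prop:grid}
For each $y\in V$ there is a continuous map $\Theta:\R^k\to\R^k$, taking unbounded sets to unbounded sets, such that $U_r(y)=\Theta(I_r)$ for all $r$.
\end{prop}

\begin{proof}
Let $f_i(\theta,1)\ge\dots\ge f_i(\theta,m_i)$ be the ordered values of the affine functions
\[
g_\alpha(\theta)=\langle x_\alpha,\theta\rangle-\langle\alpha,y\rangle,\qquad\alpha\in A_i.
\]
Extend $f_i(\theta,\cdot)$ to $\R$ by linear interpolation on $[1,m_i]$ and with slope $-1$ outside. By Lemma~\ref{lem:local}, applied to $z=y-X\theta$, we have $\theta\in U_r(y)$ if and only if each $f_i(\theta,\cdot)$ has a zero in $I_{i,r_i}$. Writing $f(\theta,t)=(f_i(\theta,t_i))_{i=1}^k$, this says that $f(\theta,t)=0$ for some $t\in I_r$.

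Let $K_i$ be the convex hull of $\{x_\alpha:\alpha\in A_i\}$. By (F2) and multilinearity, every matrix with $i$th row in $K_i$ is invertible. By compactness the singular values of all these matrices are at least some $\kappa>0$.

The segment from $\theta'$ to $\theta$ splits into finitely many pieces, on each of which $f_i(\cdot,t_i)$ is a constant plus a convex combination of the $g_\alpha$. Adding the increments gives
\[
f_i(\theta,t_i)-f_i(\theta',t_i)=\langle\xi_i,\theta-\theta'\rangle\quad\text{for some }\xi_i\in K_i.
\]
Therefore
\[
|f(\theta,t)-f(\theta',t)|\ge\kappa|\theta-\theta'|.
\]
The continuous map $f(\cdot,t)$ is thus injective with closed image. Its image is open by invariance of domain, and so is all of $\R^k$. Let $\Theta(t)$ be its unique zero. Then $U_r(y)=\Theta(I_r)$, and $\Theta$ is continuous because
\[
\kappa|\Theta(t)-\Theta(t')|\le|f(\Theta(t),t')|\longrightarrow0\quad\text{as }t'\to t.
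\]
Finally, if $\theta$ stays bounded then so do the zeros of $f_i(\theta,\cdot)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The main task that remains is to find large frames. We first extract well-separated clusters from the rows of an arbitrary design, and then join the clusters by roots. Throughout this section
\[
d=k+1,\qquad\delta=(3d)^{-2d-1},\qquad\gamma=\frac{\delta}{9d^2}=(3d)^{-2d-3},
\]
so that $c_k=\gamma^{2d}$.

A non-empty finite family $(s_a)_{a\in S}$ of non-zero vectors in a space of dimension $e$ is \emph{stable} if every subspace $F$ with $0<\dim F<e$ contains fewer than $|S|\dim F/e$ of them. We use the existence theorem for Tyler's scatter matrix~\cite{tyler}, in the form given in \cite[Section~4]{DPS}. It states that a stable family admits an inner product for which the unit vectors $w_a=s_a/|s_a|$ satisfy
\begin{equation}\label{eq:iso}
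\frac1{|S|}\sum_{a\in S}\phi(w_a)^2=\frac{|\phi|^2}{e}\qquad\text{for every linear functional }\phi.
\end{equation}

\begin{lem}\label{lem:stable}
For a stable family in dimension $e\le d$ there are a basis $b_1,\dots,b_e$, numbers $\lambda_a>0$ and disjoint sets $T_1,\dots,T_e\subset S$, each of size at least $\delta|S|$, such that
\[
\|s_a/\lambda_a-b_i\|_1\le\tfrac14\qquad(a\in T_i).
\]
Here $\|\cdot\|_1$ is the sum of the absolute values of the coordinates in this basis.
\end{lem}

\begin{proof}
Use the inner product in~\eqref{eq:iso}, and put $\lambda_a=|s_a|$ and $\varepsilon=1/(4d^2)$. Call $a$ \emph{heavy} if at least $\delta|S|$ indices $p$ satisfy $|w_p-w_a|\le\varepsilon$, and \emph{light} otherwise. Take a maximal set of light vectors at mutual distances greater than $\varepsilon$. By comparison of volumes it has at most $(1+2/\varepsilon)^e\le(3d)^{2d}$ members, and every light vector is within $\varepsilon$ of one of them. The proportion of light indices is therefore at most $(3d)^{2d}\delta=1/(3d)$. Now~\eqref{eq:iso} gives
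\[
\frac{|\phi|^2}{d}\le\max_{a\text{ heavy}}\phi(w_a)^2+\frac{|\phi|^2}{3d},
\qquad\text{so}\qquad
|\phi|\le d\max_{a\text{ heavy}}|\phi(w_a)|.
\]
In particular the heavy vectors span. Choose $b_1,\dots,b_e$ among them with determinant of largest absolute value. By Cramer's rule each coordinate functional $\phi_i$ has absolute value at most $1$ on heavy vectors, so $|\phi_i|\le d$.

Let $T_i=\{a:|w_a-b_i|\le\varepsilon\}$. Then $|T_i|\ge\delta|S|$, and $\|w_a-b_i\|_1\le d^2\varepsilon=\frac14$ on $T_i$. The sets are disjoint because $\|b_i-b_j\|_1=2$ for $i\neq j$.
\end{proof}

A general design may have most of its rows in a small subspace, and then clusters of size proportional to $n$ need not exist. The correct comparison is with the number of bases.

\begin{lem}\label{lem:clusters}
Let $s_1,\dots,s_n$ be non-zero vectors spanning a space $E$ of dimension $e\le d$, and let $\sigma$ be the number of sets of indices giving bases. There are a chain $0=F_0\subsetneq\dots\subsetneq F_t=E$, a basis $b_1,\dots,b_e$ whose first $\dim F_j$ members span $F_j$, numbers $\lambda_a>0$, and disjoint index sets $T_1,\dots,T_e$ with the following properties. Say that $i$ has \emph{level} $j$ if $b_i\in F_j\setminus F_{j-1}$.
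\begin{enumerate}
\item If $i$ has level $j$ and $a\in T_i$, then $s_a\in F_j$, and the coordinates of level $j$ of $s_a/\lambda_a-b_i$ have absolute sum at most $\frac14$.
\item If $i$ has level $1$, then $|T_i|\ge\delta n/d$.
\item $\prod_i|T_i|\ge\gamma^e\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $F_{j-1}\ne E$, let $F_j$ be a subspace $F\supsetneq F_{j-1}$ that maximises
\[
\frac{\#\{a:s_a\in F\setminus F_{j-1}\}}{\dim(F/F_{j-1})},
\]
and has least dimension among the maximisers. Put $S_j=\{a:s_a\in F_j\setminus F_{j-1}\}$, and let $n_j$ be the number of indices with $s_a\notin F_{j-1}$. Comparison with $F=E$ gives $|S_j|\ge n_j/d>0$. By minimality of the dimension, the family indexed by $S_j$ is stable in $F_j/F_{j-1}$.

Apply Lemma~\ref{lem:stable} in each quotient and lift the bases to $E$. This gives (1), and also $|T_i|\ge\delta n_j/d\geq\gamma n_j$ when $i$ has level $j$, which includes (2).

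A basis taken from the $s_a$ has at most $\dim F_{j-1}$ members in $F_{j-1}$. It can therefore be ordered so that its $i$th member is outside $F_{j(i)-1}$, where $j(i)$ is the level of $i$. Hence $\sigma\le\prod_in_{j(i)}$, which gives (3).
\end{proof}

\begin{prop}\label{prop:typeA}
If $W=S_n$ and $n\ge1/\gamma$, there is a frame with
\[
\prod_{i=1}^k|A_i|\ge\gamma^{2d-1}n^{k-1}\aff(X).
\]
\end{prop}

\begin{proof}
The vectors $s_a=(1,x_a)$ span $\R^d$ and form $\aff(X)$ bases. Apply Lemma~\ref{lem:clusters}, numbering the basis and the clusters from $0$ to $k$.

Choose a median of the $\lambda_a$ in each cluster of level $1$, and number these clusters so that $T_0$ has the smallest median, $\tau$. Put $T_0'=\{a\in T_0:\lambda_a\le\tau\}$. For the other clusters of level $1$ put $T_i'=\{a\in T_i:\lambda_a\ge\tau\}$, and at higher levels put $T_i'=T_i$. In all cases $|T_i'|\ge|T_i|/2$.

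Since $|T_0'|\ge\delta n/(2d)>k$, we can find disjoint subsets $P_1,\dots,P_k$ of $T_0'$, each of size
\[
\lfloor|T_0'|/k\rfloor\ge\frac{\delta n}{4dk}\ge2\gamma n.
\]
For $1\leq i\leq k$ let $H_i$ be the symmetric group on $T_i'\cup P_i$, and let $v_i$ be the indicator of $T_i'$. Then
\[
A_i=\{e_a-e_p:a\in T_i',\ p\in P_i\}.
\]
The supports are disjoint, so (F1) holds. Also $|A_i|\ge\gamma n|T_i|$ and $|T_0|\le n$, so
\[
\prod_{i=1}^k|A_i|\ge(\gamma n)^k\,\frac{\gamma^d\aff(X)}{n},
\]
which is the required bound.

To check (F2), take $a_i\in T_i'$ and $p_i\in P_i$, and fix $p_0\in T_0'$. The determinant of the vectors $x_{a_i}-x_{p_i}$ equals that of the $d\times d$ matrix with rows
\[
s_{p_0},\quad s_{a_1}-s_{p_1},\quad\dots,\quad s_{a_k}-s_{p_k}.
\]
Write $w_a=s_a/\lambda_a$ and $\rho_i=\lambda_{p_i}/\lambda_{a_i}$. Without changing the sign of the determinant we may replace row $0$ by $w_{p_0}$, and row $i\geq1$ by
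\[
\begin{cases}
w_{a_i}-\rho_i(w_{p_i}-w_{p_0})&\text{if $i$ has level }1,\\
w_{a_i}-\rho_iw_{p_i}&\text{otherwise.}
\end{cases}
\]
Express these rows in the basis $b_0,\dots,b_k$, which multiplies the determinant by a fixed non-zero number. The resulting matrix is block triangular, with one diagonal block for each level.

At level $1$ we have $\rho_i\le1$, so each row of the block differs from the corresponding row of the identity by at most $\frac14+\frac12$ in absolute sum. At higher levels $w_{p_i}\in F_1$ contributes nothing to the diagonal block, and the difference is at most $\frac14$. Every diagonal block is thus strictly diagonally dominant with positive diagonal, and has positive determinant.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1). Proposition~\ref{prop:grid} shows that each cell is non-empty and path-connected, and is bounded exactly when $I_r$ is. The probabilities follow from~\eqref{eq:equal} and Lemma~\ref{lem:indep}, applied to the set of all chambers.

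Part (2). Choose roots $\beta_1,\dots,\beta_k$ such that the $x_{\beta_i}$ form a basis, and let $\theta_1,\dots,\theta_k$ be the dual basis. Put $v_i=X\theta_i$, $H_1=W$ and $H_{i+1}=(H_i)_{v_i}$. Then (F1) holds, and
\[
A_i=\{\alpha\in\Phi:\langle x_\alpha,\theta_j\rangle=0\text{ for }j<i,\ \langle x_\alpha,\theta_i\rangle>0\}
\]
contains $\beta_i$. For $\alpha_i\in A_i$ the matrix $(\langle x_{\alpha_i},\theta_j\rangle)$ is triangular with positive diagonal, which gives (F2). When $k=1$ we may take $x_{\beta_1}>0$, so that $v_1$ is a positive multiple of $X$. A slice then meets at most $|A_1|+1$ chambers. This is the number of labels, so the net is complete.

Part (3). The upper bound was noted in Section~\ref{sec:nets}. Frames and $N$ depend only on $\Phi$ and the linear map $\alpha\mapsto x_\alpha$. We may therefore use the classification and work in standard coordinates, with type $A_{n-1}$ realised as $S_n$ on $\R^n$.

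\emph{Small groups.} For the exceptional groups $|\Phi^+|\le120$, and for $S_n$, $B_n$ and $D_n$ we have $|\Phi^+|\le n^2$. If $W$ is exceptional, or is classical with $n<1/\gamma$, Lemma~\ref{lem:upper} gives $N\le\gamma^{-2k}$, and any frame will do.

\emph{Dihedral groups.} For $I_2(m)$ we have $k\le2$. If $k=1$ the net in (2) has $N$ cells. If $k=2$ that frame has $|A_1|=m-1$ and $|A_2|=1$, and so has $2m=|W|$ cells.

\emph{The group $S_n$, $n\ge1/\gamma$.} Take one of the $\nu$ sets of roots in Lemma~\ref{lem:upper}, say $\{e_{a_i}-e_{p_i}\}$, and any index $p$. With $s_a=(1,x_a)$, the vector $s_p$ and the $k$ differences $s_{a_i}-s_{p_i}$ are independent. By multilinearity we can choose one index from each root so that, together with $p$, these give $d$ affinely independent rows. The roots and $p$ are recovered from this $d$-set by marking $p$ and naming a partner for each other member. Thus $n\nu\le dn^k\aff(X)$, and
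\[
N\le2^kd\,n^{k-1}\aff(X)\le\gamma^{-1}n^{k-1}\aff(X).
\]
Proposition~\ref{prop:typeA} now gives at least $\gamma^{2d}N$ cells.

\emph{The groups $B_n$ and $D_n$, $n\ge1/\gamma$.} From each of the $\nu$ sets of roots we can, by multilinearity, choose one index in each root so as to obtain $k$ linearly independent rows. Each index occurs in at most $2n$ positive roots. Hence $\nu\le(2n)^k\lin(X)$ and $N\le(4n)^k\lin(X)$.

For $\epsilon\in\{\pm1\}^n$ let $X^\epsilon$ have rows $\epsilon_ax_a$. The affine hull of $k$ linearly independent vectors misses the origin, so it cannot contain both $x_p$ and $-x_p$. Thus each of the $\lin(X)$ sets of indices, enlarged by any further index $p$, is affinely independent in $X^\epsilon$ for at least half of all $\epsilon$. Each $d$-set arises in at most $d$ ways, so some $\epsilon$ satisfies
\[
\aff(X^\epsilon)\ge\frac{(n-k)\lin(X)}{2d}\ge\frac{n\lin(X)}{4d}>0.
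\]
For this $\epsilon$,
\[
N\le4^dd\,n^{k-1}\aff(X^\epsilon)\le\gamma^{-1}n^{k-1}\aff(X^\epsilon).
\]
The roots $\epsilon_ae_a-\epsilon_pe_p$ belong to a reflection subgroup $S_n$ of $W$, for which the design is $X^\epsilon$. A frame for this subgroup is a frame for $W$, and Proposition~\ref{prop:typeA} again gives at least $\gamma^{2d}N$ cells.

\emph{Sign changes.} Apply Lemma~\ref{lem:clusters} to the non-zero rows of $X$. Let $H_i$ consist of the sign changes on $T_i$, and let $v_i$ be the indicator of $T_i$. Then (F1) is clear, and (F2) follows from Lemma~\ref{lem:clusters}(1) by diagonal dominance in each block. The net has at least $\gamma^k\lin(X)$ cells, while $N\le2^k\lin(X)$.
\end{proof}

\section{Further examples}

For one parameter, Theorem~\ref{thm:main} applies to every group and every direction. The denominator is determined by the stabiliser of that direction, which need not be a symmetric group. Write $\mathbf j=(1,\dots,1)^T$.

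\subsection{Type $F_4$}
This is the case excluded in~\cite{FSW}. The roots are $\pm e_a$, $\pm e_a\pm e_p$ and $\frac12(\pm1,\pm1,\pm1,\pm1)$. Those orthogonal to $\mathbf j$ form a system of type $B_3$, so the net has $16$ intervals and
\[
G(q)=\frac{(1-q^8)(1-q^{12})}{(1-q)(1-q^4)}=(1+q^4)(1+q+\dots+q^{11}).
\]

\subsection{Type $E_8$}
In the standard coordinates, which are used in~\cite{FSW}, the vector $\frac12\mathbf j$ is a root. Its stabiliser has type $E_7$. The location net therefore has $58$ intervals, with
\[
G(q)=\frac{(1-q^{20})(1-q^{24})(1-q^{30})}{(1-q)(1-q^6)(1-q^{10})}.
\]
The net of $93$ intervals described in~\cite{FSW} belongs instead to a direction such as $(1,\dots,1,-1)^T$, whose stabiliser has type $A_7$.

\section{Complete nets}\label{sec:complete}

When $k\ge2$ a cell in Theorem~\ref{thm:main} may combine several chambers of a slice. We now show that this cannot be avoided, whatever labelling is used.

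Call $X$ \emph{regular} if $X=DMK$, where $D$ is positive diagonal, $K$ is invertible, and $M$ is totally unimodular, meaning that all its minors are $0$ or $\pm1$. Additive two-way layouts are regular, with any pattern of replication. A real matrix is regular if and only if the matroid of its rows has no minor isomorphic to the four-point line $U_{2,4}$. This combines Tutte's characterisations of binary and regular matroids with the unique representability of binary matroids \cite[Sections 6.5--6.6]{oxley}.

\begin{thm}\label{thm:complete}
\begin{enumerate}
\item Let $k\ge2$, and suppose that $W$ has $k+2$ mutually orthogonal simple roots, as it does whenever its rank is at least $2k+3$. Then for Lebesgue almost every $X$ there is no complete net.
\item For $W=\{\pm1\}^n$ a complete net exists if and only if $X$ is regular. If $X=DMK$ as above, there is one with generating function
\[
\prod_{a=1}^n\bigl(1+q_1^{M_{a1}}\cdots q_k^{M_{ak}}\bigr).
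\]
\end{enumerate}
\end{thm}

The construction in (2) is the known correspondence between orientations of a regular matroid and lattice points of its zonotope~\cite{BBY}. Gioan and Yuen~\cite{GY} proved that one particular partition of the orientations, into circuit reversal classes, has the expected size only for regular matroids. The converse in (2) must exclude every partition. Both negative statements rest on the following obstruction.

The tangent cone of a polyhedral cone $Q$ at $y_0\in Q$ is $Q+\R y_0$. When $Q$ has full dimension, this is the intersection of the half-spaces defining the facets through $y_0$.

\begin{lem}\label{lem:wedge}
Let $\pi:V\to\R^2$ be a linear surjection, and let the non-zero vectors among $g_1,\dots,g_t\in\R^2$ determine $m\ge4$ lines. Suppose that $y_0$ is a point such that, whenever it lies on the boundary of $\overline C+L$, the tangent cone there is
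\[
\pi^{-1}\cone(\epsilon_1g_1,\dots,\epsilon_tg_t)
\]
for some signs $\epsilon_i$. Suppose also that for at least one such chamber $C_0$ this plane cone contains no line. Then there is no complete net.
\end{lem}

\begin{proof}
The $m$ lines cut the plane into $2m$ sectors. Each of the plane cones is convex, is a union of sectors, and contains a ray of every line. It therefore consists of $m-1$ sectors if it contains no line, and of $m$ or $2m$ sectors otherwise.

In a complete net, the cones $\overline C+L$ with $u(C)=u(C_0)$ cover $V$ and have disjoint interiors. The same is true of the tangent cones of those containing $y_0$, and so none of these is all of $V$. We obtain a tiling of the plane by $i\ge1$ cones of $m-1$ sectors and $j\ge0$ cones of $m$ sectors. Then $i(m-1)+jm=2m$, so $m$ divides $i$. This gives $m(m-1)\le2m$, contrary to $m\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
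Part (1). The Coxeter diagram is a forest, so at least half of its nodes can be chosen mutually non-adjacent. This explains the condition on the rank.

Let $\beta_1,\dots,\beta_{k+2}$ be orthogonal simple roots and put $F=\bigcap_i\beta_i^\perp$. The only mirrors containing $F$ are the $\beta_i^\perp$. Call any intersection of mirrors a \emph{flat}. For almost every $X$,
\[
\dim(E+L)=\min(n,\dim E+k)
\]
whenever $E=F'$ or $E=F+F'$ for a flat $F'$. For such $X$, comparison of dimensions gives
\begin{equation}\label{eq:generic}
F\subset F'+L\ne V\quad\Longrightarrow\quad F\subset F'\ \text{ and }\ F'\cap L=0.
\end{equation}
Let $\pi$ be the map onto the plane $V/(F+L)$, and put $g_i=\pi\beta_i$. For $i\ne j$ the space $F+\R\beta_i+\R\beta_j$ is a flat of dimension $n-k$, so $g_i$ and $g_j$ are independent. Thus $m=k+2\ge4$.

Choose $y_0\in F$ lying in no mirror, and in no space $F'+L$, other than those containing $F$. Suppose that $y_0$ is on the boundary of $\overline C+L$, and write $y_0=z+l$ with $z\in\overline C$ and $l\in L$. Let $F'$ be the flat spanned by the face of $\overline C$ having $z$ in its relative interior. Then $F'+L\ne V$, for otherwise $y_0$ would be an interior point. Since $y_0\in F'+L$, we have $F\subset F'+L$. Now~\eqref{eq:generic} gives $l=y_0-z\in F'\cap L=0$, so $y_0\in\overline C$.

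For any chamber with $y_0\in\overline C$, the tangent cone of $\overline C+L$ at $y_0$ is $F+L+\cone(\epsilon_i\beta_i)$, where $\epsilon_i$ is the sign of $\beta_i$ on $C$. All choices of signs occur, including one that puts the $\epsilon_ig_i$ in an open half-plane. Lemma~\ref{lem:wedge} applies.

Part (2). Suppose that $X$ is not regular. The images of $e_1,\dots,e_n$ in $V/L$ represent the dual of the row matroid, and this also has a $U_{2,4}$ minor. Hence there is an index set $J$ such that $E=L+\operatorname{span}(e_a:a\in J)$ has codimension two, and the images $g_a$ of the $e_a$ under $\pi:V\to V/E$ determine at least four lines.

The cone $L+\cone(e_a:a\in J)$ has non-empty interior in $E$. Choose $y_0$ in it, lying in no facet hyperplane of any $\overline C+L$ other than those containing $E$. If $y_0\in\overline C+L$, the tangent cone there contains $E$. It therefore equals $\overline C+E=\pi^{-1}\cone(\epsilon_ag_a)$, where $\epsilon$ is the sign vector of $C$. For $C_0$ take $\epsilon_a=1$ on $J$, and choose the other signs so that the non-zero $\epsilon_ag_a$ lie in an open half-plane. Lemma~\ref{lem:wedge} applies again.

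Conversely, let $X$ be regular. Rescaling the observations and changing parameters, we may assume that $X=M$. Write $C_t$, $t\in\{0,1\}^n$, for the orthant whose $a$th coordinate is negative exactly when $t_a=1$, and put $u(C_t)=M^Tt$. This labelling has the stated generating function. For a label $r$ consider the linear programme
\[
\text{minimise }\langle y,s\rangle\quad\text{subject to }s\in[0,1]^n,\ M^Ts=r.
\]
By duality, a feasible $t\in\{0,1\}^n$ is optimal if and only if it minimises $\langle y-M\theta,s\rangle$ over the whole cube for some $\theta$. This says that $y+L$ meets $\overline{C_t}$. By total unimodularity the feasible polytope has integral vertices \cite[Chapter~19]{schrijver}, so such a $t$ exists and $U_r(y)$ is non-empty.

If the slice is generic, we can choose $\theta$ with $y-M\theta\in C_t$. Then $t$ is the unique minimiser over the cube, and hence the unique solution of the programme. So the slice meets just one chamber with label $r$.
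\end{proof}

\section{Some asymptotics}

Any fixed set of labels gives a confidence region whose exact level can be read from~\eqref{eq:main}. For well-spread designs such regions shrink at the parametric rate, with no moment assumptions. We state this for $S_n$; the same frames serve for $B_n$ and $D_n$, which contain it.

\begin{prop}
Let the errors be independent with a fixed common continuous distribution. Suppose that the empirical distribution of the rows converges weakly to a law not concentrated on an affine hyperplane, and fix $0<\eta<1$. For large $n$ there are frames with of order $n^{2k}$ cells, and non-random boxes of labels, such that the union $U$ of the corresponding cells has coverage at least $1-\eta$ and
\[
\sup_{\theta'\in U}|\theta'-\theta|=O_P(n^{-1/2}).
\]
\end{prop}

\begin{proof}
After a translation of the rows and a linear change of parameters, the support of the limit contains $0$ and the coordinate vectors $b_1,\dots,b_k$ of $\R^k$. For some $c>0$ and all large $n$ there are then disjoint index sets $T_i$, $P_i$, $1\le i\le k$, of size $m=\lfloor cn\rfloor$, whose rows are within $\ell_1$-distance $\frac14$ of $b_i$ and $0$ respectively. Form layers as in Proposition~\ref{prop:typeA}. Since $\|x_\alpha-b_i\|_1\le\frac12$ on $A_i$, they are a frame, with $(m^2+1)^k$ cells.

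Let $M_i(h)$ count the pairs $(a,p)\in T_i\times P_i$ with $Z_a-Z_p<h$. Its mean is $m^2\psi(h)$, where $\psi(h)=\prob\{Z_1-Z_2<h\}$. Its variance is at most $m^3$, since disjoint pairs are independent. Take the box
\[
|r_i-m^2/2|\le Km^{3/2},\qquad K=\sqrt{k/\eta}.
\]
The label of the true parameter is $(M_i(0))_i$, so the coverage is at least $1-\eta$ by Chebyshev's inequality.

Cover a bounded interval carrying at least half of the error distribution by $O(1/h)$ disjoint half-open intervals of length $h\le1$. The Cauchy--Schwarz inequality gives $\prob\{|Z_1-Z_2|<h\}\ge2c'h$, for a constant $c'>0$. By symmetry $\psi(h)\ge\frac12+c'h$ and $\psi(-h)\le\frac12-c'h$.

Suppose that $\|\theta'-\theta\|_\infty>2h$, with the maximum attained in coordinate $i$. Then $\langle x_\alpha,\theta'-\theta\rangle$ is either greater than $h$ throughout $A_i$, or less than $-h$ throughout $A_i$. By Lemma~\ref{lem:local}, a cell containing $\theta'$ has $r_i\ge M_i(h)$ in the first case and $r_i\le M_i(-h)$ in the second. Put $h=s/\sqrt m$ with $c's>K$. For large $n$, Chebyshev's inequality shows that $U$ contains such a $\theta'$ with probability at most $2k/(c's-K)^2$.
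\end{proof}

\section{Conclusions and further work}

The Chevalley factorization gives exact nets for all linear models, and for irreducible groups insisting on a product formula and connected cells costs only a bounded factor in the number of cells. Three questions are left open. The first is the best value of $c_k$: our constant is very small, and the general construction may leave many observations unused. The second is the extension of Theorem~\ref{thm:main}(3) to other reducible groups, such as the products of symmetric groups that arise from stratification. The third is a description of all designs with a complete net for an irreducible group, which would be a counterpart for root systems of the class of regular matroids.

\end{document}
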